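\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Graph Classes Can One Template Unshuffle?\\
Sharp Limits for Coarse and Clustered Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The labels of a shuffled network can be recovered by matching it to a template computed from a vertex-aligned collection, such as the global average or a class average. We determine how many network classes one template can serve, when the template may be any real matrix and may depend on the collection in any way. Suppose the classes are bit-flipped copies of independent dense Erd\H os--R\'enyi graphs on $n$ vertices, and let $\theta_j$ be the fraction of the edge variance of a new class-$j$ graph that the collection explains. We prove that the sets $J$ of classes that can share a template are, to first order, exactly those with $\sum_{j\in J}1/\theta_j\le n/(4\log n)$. An explicit weighted average attains this bound. Beyond it every template fails, including all Fr\'echet, smoothed and learned means. As a consequence, we find the minimum number of templates needed to unshuffle and classify a new graph. We also locate the sharp phase transition for matching to the ordinary sample average.
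\end{abstract}

\section{Introduction}

Many data sets are populations of networks, such as the connectomes of a group of subjects or repeated snapshots of a social network. Most statistical methods for such data compare graphs edge by edge, and so need to know which vertex corresponds to which. When this information is missing, the standard remedy is graph matching \cite{conte}. Given two $n\times n$ matrices $W$ and $R$, one minimizes $\|W-PRP^T\|_F$ over permutation matrices $P$.

One strand of the theory looks for efficient algorithms; see, for example, \cite{dingli}. Another asks when the optimal matching is the true one \cite{pedarsani,cullina}. For a pair of correlated random graphs the second question has sharp answers. With Gaussian edge weights, for instance, recovery becomes possible when the squared edge correlation passes $4\log n/n$ \cite{ganassali,wxy1}. Recent work treats sparse inhomogeneous pairs \cite{vassaux} and several mutually unaligned graphs \cite{ameen}. In all of these results, the model supplies the matrices to be matched. We study what can be gained when one of the two matrices is \emph{designed} from data. We use the following error model \cite{arroyo,lapl}.

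\begin{defn}
For a graph $B$ and $p\in(0,1/2)$, write $S\sim\mathrm{BF}(B,p)$ if $S$ is obtained from $B$ by reversing the status of each vertex pair, edge or non-edge, independently with probability $p$.
\end{defn}

\subsection{Matching a shuffled graph to a collection}

Building on the shuffled classification problem of Vogelstein and Priebe \cite{vp}, Li, Arroyo, Pantazis and Lyzinski \cite{lapl} posed the following task. We hold a vertex-aligned collection of noisy copies of $k$ background graphs, and we must recover the labels and the class of one more copy, which has been shuffled. They compared matching it to the global average (coarse matching), to each class average (clustered matching), and to each graph (fine matching). They gave sufficient conditions for the success of the first two strategies and for the failure of the first. They suspected that coarse matching has a sharp phase transition, suggested replacing the sample average by other network means, and asked for the information-theoretic limits of coarse versus clustered matching.

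Behind these questions lies a more basic one. When coarse matching fails, is the sample average at fault, or is it impossible for any single matrix to represent all the classes? The alternatives include Fr\'echet means \cite{kolaczyk,mixon}, low-rank smoothings \cite{tang}, and weights trained to minimize matching error \cite{caetano}. Existing lower bounds do not decide the matter. They show that the data contain too little information about the labels, whereas here the data determine the labels, as clustered matching shows.

The main contributions of this paper, all for independent dense Erd\H os--R\'enyi backgrounds, are the following. We find the sharp threshold for coarse matching (Theorem \ref{thm:coarse}). We give a reweighted average that serves any set of classes whose \emph{load}, defined in Eq.~\eqref{eq:load}, is below one (Theorem \ref{thm:direct}). Our main result is that no matrix serves a set of classes whose load is above one (Theorem \ref{thm:main}). From this we obtain the optimal granularity of matching, which uses fewer templates than clustered matching by a factor of order $n/\log n$ when $k$ is large (Theorem \ref{thm:T}).

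Theorems \ref{thm:coarse} and \ref{thm:direct} adapt the two-graph arguments of Ganassali \cite{ganassali} and Wu, Xu and Yu \cite{wxy1,wxy2}. We know of no earlier result like Theorem \ref{thm:main} for graph matching. Its closest relatives concern associative memories, where one compares the storage capacity of averaged weights \cite{mceliece} with that of the best possible weights \cite{gardner}.

\medskip\noindent\textbf{Notation:} Let $V=[n]$ and $d=\binom n2$. We identify graphs and hollow symmetric matrices with vectors in $\mathbb R^d$ indexed by vertex pairs, with Euclidean inner product $\ip\cdot\cdot$ and norm $|\cdot|$. A permutation $\pi$ of $V$ acts by $(\pi x)_{\pi(e)}=x_e$. Logarithms are natural, and
\[
s=\frac{n}{\log n},\qquad \Lambda=\frac{n}{(\log n)^5}.
\]
Positive constants $c,C$ may change from line to line. They, and all asymptotic notation, depend only on quantities declared fixed. We always take $n$ large.

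\section{Template matching for label recovery}

Fix $a\in(0,1/4)$ and $\varepsilon\in(0,1)$. For each class $j\in[k]$ let
\[
q_j\in[a,1-a],\qquad p_j\in[a,\tfrac12-a],\qquad m_j\ge1 .
\]
These parameters, and $k$, may vary with $n$. Draw independent backgrounds $B^{(j)}\sim\mathrm{ER}(n,q_j)$. Given these, draw independently
\[
S^{(j)}_1,\dots,S^{(j)}_{m_j},\ A^{(j)}\sim\mathrm{BF}(B^{(j)},p_j).
\]
We observe the in-sample collection $\cS=(S^{(j)}_i)_{i,j}$, with its class labels. We also observe an out-of-sample graph $R$, which is $A^{(r)}$ shuffled by an unknown permutation, for an unknown class $r$. We write $\PP_\cS$ and $\E_\cS$ for probability and expectation given $\cS$.

A \emph{template} is any $W\in\mathbb R^d$. It may be chosen using $\cS$, but not using $R$. Matching $R$ to $W$ in Frobenius norm is the same as maximizing $\ip W{\pi R}$ over $\pi$. Since $R$ is binary, every score that is a sum of functions of single entries of $\pi R$ has this form up to a constant. The log-likelihood of any independent-edge model with edge probabilities in $(0,1)$ is an example. Shuffling only translates the set of maximizers, so we may judge a template on the unshuffled graph.

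\begin{defn}
A template $W$ \emph{recovers} a graph $A$ if the identity is the only maximizer of $\pi\mapsto\ip W{\pi A}$. It \emph{nearly recovers} $A$ if every maximizer moves at most $n/(\log n)^6$ vertices.
\end{defn}

Adding a constant to all entries of $W$ or $A$, or multiplying either by a positive number, does not change the maximizers.

Let $\mu_j=q_j(1-p_j)+(1-q_j)p_j$ be the edge density of class $j$, and let $\sigma_j^2=\mu_j(1-\mu_j)$. Two graphs of class $j$ have edge correlation $\rho_j=q_j(1-q_j)(1-2p_j)^2/\sigma_j^2$. Define
\[
Y^j=\frac{A^{(j)}-\mu_j}{\sigma_j},\qquad X^j=\E_\cS Y^j,\qquad \theta_j=\operatorname{Var}(X^j_e).
\]
The entry $X^j_e$ is computed by Bayes' rule from the count $\sum_iS^{(j)}_{i,e}$. The number $\theta_j$ equals $\rho_j^2$ when $m_j=1$ and increases to $\rho_j$ as $m_j\to\infty$. In particular $c\le\theta_j\le1-c$. The \emph{load} of a set $J\subseteq[k]$ is
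\begin{equation}\label{eq:load}
L(J)=\frac{4\log n}{n}\sum_{j\in J}\frac1{\theta_j}.
\end{equation}
Except in Theorem \ref{thm:coarse}, we also allow $m_j=\infty$, meaning that $B^{(j)}$ itself is part of $\cS$.

\section{The reach and the limits of a single template}

\subsection{What averaging achieves}

An average over classes is the sum of a signal from the correct class and independent interference from the others. Such templates have a sharp threshold; the proof is in Appendix \ref{app:prop}.

\begin{prop}\label{prop:add}
Fix $K$, and let $Y=Y^r$ and $W=Z+\Xi$. Suppose that the pairs $(Z_e,Y_e)$ are i.i.d.\ with $\E Z_e=0$, $|Z_e|\le K$ and $\E Z_eY_e=1$. Suppose that $\Xi$ is independent of $(Z,Y)$ and has i.i.d.\ entries of variance $\nu^2$. Suppose finally that $\Xi_e$ is a sum of independent centered variables, each bounded by $K$ times its standard deviation.
\begin{itemize}
\item[i.] If $\nu^2\le(1-\varepsilon)s/4$, then $W$ recovers $A^{(r)}$ with probability $1-O(n^{-\varepsilon/2})$.
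\item[ii.] If $\nu^2\ge(1+\varepsilon)s/4$, then the identity is a maximizer with probability $o(1)$.
\end{itemize}
\end{prop}

Consider first the sample average. Center each class sum $\sum_iS_i^{(j)}$ and divide it by $m_r\sigma_r\rho_r$. Let $Z$ be the term $j=r$ and $\Xi$ the sum of the other terms. An entry of the $j$th class sum lies in $[0,m_j]$ and has variance $\sigma_j^2m_j(1+(m_j-1)\rho_j)\ge cm_j^2$. Proposition \ref{prop:add} therefore applies and gives the following.

\begin{theorem}\label{thm:coarse}
Let
\[
L_{\mathrm{avg}}(r)=\frac{4\log n}{n}\cdot
\frac{\sum_{j\ne r}\sigma_j^2m_j\bigl(1+(m_j-1)\rho_j\bigr)}{(m_r\sigma_r\rho_r)^2}.
\]
The average of all in-sample graphs recovers $A^{(r)}$ with probability $1-o(1)$ if $L_{\mathrm{avg}}(r)\le1-\varepsilon$, and with probability $o(1)$ if $L_{\mathrm{avg}}(r)\ge1+\varepsilon$.
\end{theorem}

With two classes, for example, coarse matching loses the first when $m_2/m_1$ passes $\sigma_1\rho_1\sigma_2^{-1}\sqrt{n/(4\rho_2\log n)}$. This failure can be repaired. The sample average favors the best-sampled classes, although these need the least weight. Define instead
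\[
W_J=\sum_{j\in J}\frac{X^j}{\theta_j}.
\]
For $r\in J$ we take $Z=X^r/\theta_r$. Then $\nu^2\le L(J)s/4$, and Proposition \ref{prop:add} gives the next result.

\begin{theorem}\label{thm:direct}
If $L(J)\le1-\varepsilon$, then for each $r\in J$ the template $W_J$ recovers $A^{(r)}$ with probability $1-O(n^{-\varepsilon/2})$.
\end{theorem}

\subsection{What no template can achieve}

Given $\cS$, say that $W$ \emph{serves} class $j$ if
\[
\PP_\cS\bigl(W\text{ nearly recovers }A^{(j)}\bigr)\ge e^{-\Lambda}.
\]
This asks for far less than Theorem \ref{thm:direct} provides. Nevertheless, the load cannot be increased.

\begin{theorem}\label{thm:main}
Suppose $\log k\le\Lambda$. With probability $1-O(e^{-s\Lambda})$, the collection $\cS$ is such that every $W\in\mathbb R^d$ satisfies
\[
L\bigl(\{j\in[k]:W\text{ serves class }j\}\bigr)<1+\varepsilon .
\]
\end{theorem}

Thus $W_J$ is optimal to first order among all network means. Its competitors may use unlimited computation and precision, and may pick the classes they serve from a list of length $e^\Lambda$. Since $\log n!\sim n\log n$, the threshold can be written as $\sum_{j\in J}(\log n!)/\theta_j\sim d/2$. In this sense each entry of a template stores half a nat.

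It is tempting to argue as follows. A typical template of unit norm attains a score of about $\sqrt{2n\log n}$ on an unrelated standardized graph. This is the phantom alignment effect of \cite{fishkind}; see also \cite{dgh}. The true alignment must beat that score, and by Bessel's inequality it cannot do so for many nearly orthogonal classes. But a designed template need not be typical. Sparse and low-rank templates can have much smaller phantom scores, as small as $O(1)$. A template fitted to the data might also lower the scores of wrong alignments rather than raise that of the right one.

Our proof, in Appendices \ref{app:phantom} and \ref{app:uniform}--\ref{app:main}, uses $W_J$ as a certificate against all its competitors. Let $\bar x$ be the multiple of $W_J$ that is a convex combination of the $X^j$, and suppose $L(J)\ge1+\varepsilon$. We show that the expected optimal score of \emph{every} $W$, averaged over $J$, is at least $(1+\varepsilon/10)\ip W{\bar x}$ up to a small error. The true alignments score $\ip W{\bar x}$ on average, so a successful $W$ must be nearly orthogonal to $\bar x$. We then show that a template that withstands all transpositions cannot be nearly orthogonal to $\bar x$, once $O(\Lambda)$ exceptional vertices are held fixed.

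\begin{rem}
The order $n/\log n$ remains achievable for structured backgrounds, such as the block models on which coarse matching fails in \cite{lapl}. Let the backgrounds be independent, with independent edges whose probabilities are arbitrary known numbers in $[a,1-a]$. Centering as in \cite{ls}, put $W=\sum_{j\in J}(S_1^{(j)}-\E S_1^{(j)})$. If $r\in J$ and $\pi$ moves $\xi\ge2$ vertices, then $\ip W{A^{(r)}-\pi A^{(r)}}$ has mean at least $c\xi n$. By McDiarmid's inequality for the term $j=r$ and Hoeffding's for the others, it is positive except with probability $2\exp(-c\xi n/|J|)$. A union bound gives recovery when $|J|\le c's$ for a small constant $c'$.
\end{rem}

\section{Matching with several templates}

Coarse, clustered and fine matching use $1$, $k$ and $\sum_jm_j$ templates. Given a budget of $T$ templates, consider the following procedure, which we call \emph{grouped matching}.
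\begin{itemize}
\item[i.] Choose disjoint sets of classes $J_1,\dots,J_T$.
\item[ii.] Match $R$ to each $W_{J_t}$, obtaining a permutation $\pi_t$.
\item[iii.] Find $t$ and $j\in J_t$ maximizing $\ip{X^j}{\pi_tR}$. Output the labeling $\pi_t$ and the class $j$.
\end{itemize}
The last step requires no further matching. The next theorem, proved in Appendix \ref{app:T}, shows that this procedure is optimal. Its lower bounds hold even if an oracle selects the best of the $T$ matchings.

\begin{theorem}\label{thm:T}
Suppose $\log k\le\Lambda$, and let $T\ge1$ and $L=L([k])$.
\begin{itemize}
\item[i.] If $T\ge(1+\varepsilon)L$, then grouped matching with suitable groups recovers the labels and the class of $R$ with probability $1-o(1)$, uniformly in $r$.
\item[ii.] If $T\le(1-\varepsilon)L$, then with probability $1-o(1)$ the following holds for every choice of $T$ templates. For at least $ck$ classes $j$, the $\PP_\cS$-probability that some template nearly recovers $A^{(j)}$ is $o(1)$.
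\item[iii.] Suppose that all $\theta_j$ equal $\theta$ and that $r$ is uniform on $[k]$. Over all ways of computing $T$ templates from $\cS$, the largest probability that one of them nearly recovers $A^{(r)}$ is
\[
(1+o(1))\min\Bigl\{1,\ \frac{T\theta n}{4k\log n}\Bigr\}.
\]
Grouped matching attains this probability for exact recovery of labels and class.
\end{itemize}
\end{theorem}

\section{Conclusion and discussion}

In this model, coarse matching can fail for two reasons. The sample average may use the data poorly, and replacing it by $W_J$ cures this. Or the total load may exceed one, and then no network mean helps. In that case the classes must be divided among templates, but each template can still carry order $n/\log n$ of them.

Our results concern exact optimizers of the matching objective, as does the theory in \cite{lapl}. We make no claim about efficient matching. The sharp constants are proved only for dense Erd\H os--R\'enyi backgrounds, and the converse uses the assumption that the flip probabilities stay away from zero. The noiseless case is open, as is the sharp capacity for structured backgrounds. Theorem \ref{thm:main} forces more than $n/(\log n)^6$ labeling errors on the classes that are not served. We expect that a constant fraction of errors is unavoidable, but we have not proved this.

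\appendix
\section{Appendix}

\subsection{Notation and tools}

Put $\delta=\sqrt{\Lambda\log n}=\sqrt n/(\log n)^2$. Throughout, $U\subset V$ is a set of $O(\Lambda)$ vertices, $V'=V\setminus U$ and $N=|V'|\sim n$. Let $H_U$ be the group of permutations that fix each vertex of $U$. Suppressing $U$, define
\begin{gather*}
h(W,y)=\max_{\pi\in H_U}\ip W{\pi y},\qquad
\bar h_j(W)=\E\,h(W,Y^j),\qquad
\hat h_j(W)=\E_\cS\,h(W,Y^j),\\
\Delta_j(x)=\sup_{|W|\le1}\bigl(\ip Wx-\bar h_j(W)\bigr).
\end{gather*}
In both expectations $W$ is held fixed. The function $h(W,\cdot)$ is convex and $|W|$-Lipschitz; for $U=\emptyset$ it is a convex graph invariant in the sense of \cite{cpw}. The function $\hat h_j$ depends only on the in-sample data of class $j$. The function $\Delta_j$ is nonnegative, convex and $1$-Lipschitz. We will use the bound $(N-\ell)!/N!\le(3/N)^\ell$, and two published results.

\begin{fact}[Talagrand \cite{talagrand}]\label{f:tal}
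If $\zeta$ has independent coordinates bounded by a constant, and $f$ is convex and $\ell$-Lipschitz, then $\PP(|f(\zeta)-\E f(\zeta)|\ge t)\le C\exp(-ct^2/\ell^2)$.
\end{fact}

It follows that $\E\exp(c(f-\E f)^2/\ell^2)\le2$ for a smaller $c$. By the entropy inequality, any law $\mathbb Q$ with relative entropy $\mathrm{KL}$ with respect to the law of $\zeta$ then satisfies
\begin{equation}\label{eq:kl}
\E_{\mathbb Q}f\le\E f+C\ell\sqrt{1+\mathrm{KL}}.
\end{equation}
Fact \ref{f:tal} also gives
\begin{equation}\label{eq:zero}
\PP(f(\zeta)=0)\ge e^{-2\Lambda}\quad\Longrightarrow\quad\E f(\zeta)\le C\ell\sqrt\Lambda .
\end{equation}
These apply to $Y^j$ under both $\PP$ and $\PP_\cS$. Indeed, given $\cS$, the edges of $A^{(j)}$ are independent with probabilities in $[a,1-a]$.

\begin{fact}[Hypercontractivity {\cite[Ch.~10]{odonnell}}]\label{f:hyp}
On a product of finite probability spaces whose atoms have mass at least $a$, the noise operator satisfies $\|T_\rho g\|_2\le\|g\|_{b/(b-1)}$ whenever $b>2$ and $0\le\rho\le(b-1)^{-1/2}a^{1/2-1/b}$.
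\end{fact}

Let $Y,Y'$ be conditionally independent copies of $Y^j$ given $\cS$. The pairs $(Y_e,Y'_e)$ are i.i.d., with two-valued coordinates of correlation $\theta_j\le1-c$. Hence $\E g(Y)g(Y')=\|T_{\sqrt{\theta_j}}\,g\|_2^2$. Taking $b$ close to $2$, we obtain a constant $c_0>0$ such that
\begin{equation}\label{eq:sse}
\E g(Y)g(Y')\le(\E g(Y))^{1+c_0}\qquad\text{whenever }0\le g\le1 .
\end{equation}

\subsection{Phantom alignments in a random direction}\label{app:phantom}

The first lemma rests on the fact that a weak random bias is hard to detect after shuffling. This phenomenon, and the decomposition by fixed points and edge orbits used below, come from Wu, Xu and Yu \cite{wxy2}. We need only an entropy bound, for which a fractional moment suffices.

\begin{lemma}\label{lem:plant}
Let $x$ have i.i.d.\ centered entries with variance $t^2\le(1-\varepsilon)4/s$ and fourth moment $O(s^{-2})$. Then $\E\Delta_j(x)=O(\delta)$ for every $j$.
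\end{lemma}

\begin{proof}
Replace $x_e$ by $x_e\mathbf 1\{|x_e|\le n^{-1/4}\}$ and recenter. This does not increase the variance, and it changes $x$ by a vector of expected squared norm $O(d\sqrt n/s^2)=o(\delta^2)$. So we may assume $|x_e|\le2n^{-1/4}$.

Let $\PP_0$ be the law of $Y=Y^j$. Let $\PP_x$ have density $\prod_e(1+x_eY_e)$ with respect to $\PP_0$, so that $Y$ has mean $x$ under $\PP_x$. Shuffling a sample of $\PP_x$ by a uniform element of $H_U$ gives a law $\mathbb Q_x$ with density
\[
\mathcal Z=\frac1{N!}\sum_{\gamma\in H_U}\prod_e(1+x_{\gamma(e)}Y_e).
\]
Both $\mathcal Z$ and $h(W,Y)$ are $H_U$-invariant functions of $Y$. For $|W|\le1$, Eq.~\eqref{eq:kl} therefore gives
\[
\ip Wx\le\E_{\PP_x}h(W,Y)=\E_{\mathbb Q_x}h(W,Y)\le\bar h_j(W)+C\sqrt{1+\E_{\PP_x}\log\mathcal Z}.
\]
Write $\E_*$ for expectation when $x$ is random and $Y\sim\PP_x$. Under this law the pairs $(x_e,Y_e)$ are i.i.d. By Jensen's inequality, it suffices to show $\log\E_*\mathcal Z^\varepsilon=O(\Lambda\log n)$.

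Group the permutations by their set $F\supseteq U$ of fixed vertices. Then $\mathcal Z=\sum_F\Phi_F\Psi_F$, where
\[
\Phi_F=\prod_{e\subseteq F}(1+x_eY_e),\qquad
\Psi_F=\frac1{N!}\sum_{\gamma:\,\mathrm{Fix}(\gamma)=F}\ \prod_{e\not\subseteq F}(1+x_{\gamma(e)}Y_e).
\]
These two factors depend on disjoint sets of pairs, so they are independent.

For a given $\gamma$, the product in $\Psi_F$ has expectation $\E\prod_{e\not\subseteq F}(1+x_{\gamma(e)}x_e)$. This factors over the orbits of $\gamma$ on pairs, and an orbit of length $i$ contributes $1+t^{2i}$. An orbit of length one that is not inside $F$ is a $2$-cycle of $\gamma$, so there are at most $n/2$ of them. With $\ell=|F\setminus U|$ we get
\[
\E_*\Psi_F\le\frac{(N-\ell)!}{N!}\exp(nt^2+dt^4)\le(3/N)^\ell\exp(C\log^2n).
\]
Since $x_eY_e=o(1)$ uniformly, Taylor expansion gives
\[
\E_*(1+x_eY_e)^\varepsilon=\E\,\E_{\PP_0}(1+x_eY_e)^{1+\varepsilon}\le1+(1+o(1))\varepsilon(1+\varepsilon)t^2/2 .
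\]
The set $F$ contains at most $n|F|/2$ pairs, so $\E_*\Phi_F^\varepsilon\le n^{(\varepsilon-\varepsilon^3/2)|F|}$. By subadditivity and concavity of the $\varepsilon$th power,
\begin{align*}
\E_*\mathcal Z^\varepsilon\le\sum_F\E_*\Phi_F^\varepsilon\,(\E_*\Psi_F)^\varepsilon
&\le n^{|U|}\exp(C\log^2n)\sum_\ell\binom N\ell\bigl(Cn^{-\varepsilon^3/2}\bigr)^\ell\\
&\le\exp\bigl(|U|\log n+C\log^2n+Cn^{1-\varepsilon^3/2}\bigr).
\end{align*}
The exponent is $O(\Lambda\log n)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:add}}\label{app:prop}

\emph{Part i.} Suppose $\pi$ moves $\xi\ge2$ vertices; there are at most $n^\xi$ such permutations. Let $E_\pi$ be the set of pairs that contain a moved vertex, and let $Y_\pi$ be $Y$ with its entries outside $E_\pi$ set to zero. Then
\[
d_\pi:=|E_\pi|=\xi\bigl(n-\tfrac{\xi+1}2\bigr)\ge\xi(n-1)/2 .
\]
The permutation preserves $E_\pi$ and fixes at most $\xi/2$ of its elements. McDiarmid's inequality shows that, except with probability $C\exp(-c\xi\sqrt n)$,
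\[
\ip Z{Y-\pi Y}\sim d_\pi,\qquad|Y-\pi Y|^2\sim2d_\pi,\qquad|Y_\pi|^2\sim d_\pi,
\]
each with relative error $O(n^{-1/4})$. By a union bound we may condition on $(Z,Y)$ for which these hold for all $\pi$. If $\pi$ scores at least as well as the identity, then
\begin{equation}\label{eq:beat}
\ip\Xi{\pi Y-Y}=\ip\Xi{\pi Y_\pi}-\ip\Xi{Y_\pi}\ge(1-o(1))d_\pi .
\end{equation}
The summands of $\Xi_e$ are $O(\sqrt s)$. So for $\lambda=O(1/s)$ and any $y$ with bounded entries,
\begin{equation}\label{eq:mgf}
\log\E\exp(\lambda\ip\Xi y)\le(1+o(1))\lambda^2\nu^2|y|^2/2 .
\end{equation}

If $\xi\le\varepsilon n/2$, take $y=\pi Y-Y$ and $\lambda=2/s$. Then Eq.~\eqref{eq:beat} has probability at most $\exp(-(1+\varepsilon-o(1))d_\pi/s)$. Since $d_\pi\ge(1-\varepsilon/4-o(1))\xi n$, this is at most $n^{-(1+\varepsilon/3)\xi}$.

If $\xi>\varepsilon n/2$, we treat the two terms separately. There are at most $2^n$ different vectors $Y_\pi$. By Eq.~\eqref{eq:mgf} with $\lambda=\varepsilon/s$, each satisfies $-\ip\Xi{Y_\pi}\le\varepsilon d_\pi/4$ except with probability $\exp(-cn\log n)$. When all of them do, Eq.~\eqref{eq:beat} requires $\ip\Xi{\pi Y_\pi}\ge(1-\varepsilon/4-o(1))d_\pi$. With $\lambda=4/s$, this has probability at most
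\[
\exp\bigl(-(2+\varepsilon-o(1))d_\pi/s\bigr)\le n^{-(1+\varepsilon/3)\xi}.
\]
Summing over $\pi$ proves part i.

\emph{Part ii.} Take $U=\emptyset$, $t^2=(1-\varepsilon/2)4/s$ and $x=t\Xi/\nu$. Then $t\nu\ge1+c$. Since $\E\Xi_e^4\le(3+K^2)\nu^4$, Lemma \ref{lem:plant} applies with $\varepsilon/2$, and $|\Xi|^2=(1+o_\PP(1))\nu^2d$. As $\delta=o(t\sqrt d)$, Fact \ref{f:tal} and the lemma give
\[
h(\Xi,Y)\ge\ip\Xi x-\bigl(\Delta_r(x)+O_\PP(1)\bigr)|\Xi|=(1-o_\PP(1))t\nu d .
\]
Let $\pi$ be a uniformly chosen maximizer of $\ip\Xi{\pi Y}$. The law of $\Xi$ is permutation invariant, so $\pi$ is uniform and independent of $(Z,Y)$. Given $\pi$, the variable $\ip Z{\pi Y}$ has variance $O(n^2)$, and its mean is the number of pairs fixed by $\pi$, which is $O_\PP(1)$. Hence $\ip W{\pi Y}\ge(1-o_\PP(1))t\nu d$. On the other hand, $\ip WY=d+O_\PP(\nu n)=d+o_\PP(t\nu d)$. So $\pi$ beats the identity with probability $1-o(1)$. \qed

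\subsection{A phantom bound for all templates at once}\label{app:uniform}

In this subsection and the next, $J$ is a deterministic set with $1+\varepsilon\le L(J)\le3$. Put
\[
\lambda_j=\frac{1/\theta_j}{\sum_{i\in J}1/\theta_i},\qquad\bar x=\sum_{j\in J}\lambda_jX^j .
\]
Then $|J|\le s$ and $\lambda_j=O(1/s)$. The entries of $\bar x$ are i.i.d.\ and centered, with variance $4/(sL(J))$.

Call an event \emph{overwhelming} if it fails with probability $O(e^{-4s\Lambda})$. Let $x=\sum_{j\in J}\beta_jX^j$ with $\beta_j=O(1/s)$, and let $f$ be convex and $1$-Lipschitz. Then $f(x)$ is a convex $O(s^{-1/2})$-Lipschitz function of the independent bounded variables $X^j_e$. By Fact \ref{f:tal}, the event
\begin{equation}\label{eq:conc}
f(x)\le\E f(x)+C\sqrt\Lambda
\end{equation}
is overwhelming for a suitable $C$, even if it is required for $s$ such functions at once.

Lemma \ref{lem:plant} concerns $\bar h_j$. A template may depend on $\cS$, so we must pass to $\hat h_j$. The key point is that, for every fixed template, the optimal alignments of two noisy copies of a random background agree on few vertices. This is a form of chaos, whose connection with hypercontractivity is developed in \cite{chatterjee}.

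\begin{lemma}\label{lem:chaos}
Let $W$ be deterministic. Let $\pi$ be a uniformly chosen maximizer of $\ip W{\pi Y^j}$ over $H_U$, and let $y=y_j(W)=\E_\cS[\pi Y^j]$. Then $\ip Wy=\hat h_j(W)$, and $\ip{W'}y\le\hat h_j(W')$ for every $W'$. Moreover, uniformly in $W$,
\[
\E\exp\bigl(|y|^2/(2n)\bigr)\le\exp(C\Lambda).
\]
\end{lemma}

\begin{proof}
The first two claims follow from the definitions. Let $(Y,\pi)$ and $(Y',\pi')$ be conditionally independent copies of $(Y^j,\pi)$ given $\cS$. Then $|y|^2=\E_\cS\ip Y{\pi^{-1}\pi'Y'}$. Define
\[
I=\#\{v\in V':\pi(v)=\pi'(v)\},\qquad
M=\max_{\gamma\in H_U}\bigl(\ip Y{\gamma Y'}-\E\ip Y{\gamma Y'}\bigr).
\]
The mean $\E\ip Y{\gamma Y'}$ is $\theta_j$ times the number of pairs fixed by $\gamma$. For $\gamma=\pi^{-1}\pi'$ that number is at most $n(I+|U|+1)$. Hence
\begin{equation}\label{eq:ynorm}
|y|^2/n\le|U|+1+\E_\cS[I+M/n].
\end{equation}
Each $\ip Y{\gamma Y'}$ has bounded differences in the $d$ independent pairs $(Y_e,Y_e')$. So $\E\exp(tM/n)\le n!\exp(Ct^2)$ for $t>0$. Taking $t=\sqrt{n\log n}$ and using Jensen's inequality gives $\E\exp(M/n)\le\exp(C\sqrt{n\log n})$.

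The law of $Y$ is permutation invariant, so $\pi$ is uniform on $H_U$, whatever $W$ is. Let $F\subseteq V'$ have size $\ell$. For each injection $\iota:F\to V'$, the function $g_\iota(Y)=\PP(\pi|_F=\iota\mid Y)$ has mean $(N-\ell)!/N!$. By Eq.~\eqref{eq:sse},
\[
\PP(\pi|_F=\pi'|_F)=\sum_\iota\E g_\iota(Y)g_\iota(Y')\le\Bigl(\frac{(N-\ell)!}{N!}\Bigr)^{c_0}\le(3/N)^{c_0\ell}.
\]
Consequently
\[
\E\exp(I)\le\E3^I=\sum_{F\subseteq V'}2^{|F|}\PP(\pi|_F=\pi'|_F)\le\exp(Cn^{1-c_0}).
\]
Now apply the Jensen and Cauchy--Schwarz inequalities to Eq.~\eqref{eq:ynorm}.
\end{proof}

Next we use Blackwell's approachability strategy \cite{blackwell}. It exposes each class to just one template, which is independent of that class, and yet gives a conclusion about all templates.

\begin{lemma}\label{lem:approach}
Let $J'\subseteq J$, and let $(\omega_j)_{j\in J'}$ be nonnegative weights of size $O(1/s)$ that sum to one. Let $x$ be deterministic with $\max_{j\in J'}\Delta_j(x)=O(\delta)$. Then it is overwhelming that
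\[
\ip Wx\le\sum_{j\in J'}\omega_j\hat h_j(W)+C\delta|W|\qquad\text{for all }W .
\]
\end{lemma}

\begin{proof}
Number the classes of $J'$ as $1,\dots,\ell$. Start from $g_0=0$ and define
\[
W_j=g_{j-1}/|g_{j-1}|,\qquad y_j=y_j(W_j),\qquad g_j=g_{j-1}+\omega_j(x-y_j),
\]
with $W_j=0$ if $g_{j-1}=0$. Let $b_j=|\hat h_j(W_j)-\bar h_j(W_j)|$. Then $\ip{W_j}{x-y_j}\le C\delta+b_j$, so
\[
|g_j|^2\le|g_{j-1}|^2+2\omega_j|g_{j-1}|(C\delta+b_j)+\omega_j^2|x-y_j|^2 .
\]
Sum these inequalities and solve the resulting quadratic inequality for $\max_j|g_j|$. This gives
\begin{equation}\label{eq:res}
|g_\ell|\le2C\delta+2\sum_j\omega_jb_j+\Bigl(\sum_j\omega_j^2|x-y_j|^2\Bigr)^{1/2}.
\end{equation}

The template $W_j$ depends only on classes $1,\dots,j-1$. Given those classes, $\E\exp(cb_j^2)\le2$ by Fact \ref{f:tal} and Jensen's inequality, and Lemma \ref{lem:chaos} applies to $y_j$. By Cauchy--Schwarz and successive conditioning,
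\[
\E\exp\Bigl(c\sum_j\bigl(b_j^2+|y_j|^2/n\bigr)\Bigr)\le\exp(Cs\Lambda).
\]
So it is overwhelming that $\sum_j(b_j^2+|y_j|^2/n)\le Cs\Lambda$, for a larger $C$. On this event,
\[
\sum_j\omega_jb_j\le\Bigl(\sum_j\omega_jb_j^2\Bigr)^{1/2}\le C\sqrt\Lambda,\qquad
\sum_j\omega_j^2|y_j|^2\le Cn\Lambda/s=C\delta^2 .
\]
Hoeffding's inequality gives $\bar h_j(W)\le C\sqrt{\log n!}\,|W|$. Taking $W=x/|x|$ in the definition of $\Delta_j$ shows that $|x|^2=O(n\log n)$, so $\sum_j\omega_j^2|x|^2=O(\log^2n)$. Thus $|g_\ell|\le C\delta$ by Eq.~\eqref{eq:res}. Finally, $x=\sum_j\omega_jy_j+g_\ell$, and $\ip W{y_j}\le\hat h_j(W)$ for every $W$.
\end{proof}

\begin{lemma}\label{lem:phantom}
Let $\eta=\varepsilon/10$. For each $U$ it is overwhelming that
\[
(1+\eta)\ip W{\bar x}\le\sum_{j\in J}\lambda_j\hat h_j(W)+C\delta|W|\qquad\text{for all }W .
\]
\end{lemma}

\begin{proof}
Split $J$ into $b=\lceil2/\eta\rceil$ parts $J_1,\dots,J_b$ with weights $w_i=\sum_{j\in J_i}\lambda_j=1/b+o(1)\le\eta$. Define
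\[
x^{(i)}=(1+\eta)\sum_{i'\ne i}\frac1{1-w_{i'}}\sum_{j\in J_{i'}}\lambda_jX^j,
\qquad\text{so that}\qquad\sum_iw_ix^{(i)}=(1+\eta)\bar x .
\]
The entries of $x^{(i)}$ are i.i.d.\ and centered. They have fourth moment $O(s^{-2})$ and variance at most
\[
\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^2\frac4{(1+\varepsilon)s}\le\frac{1+\varepsilon/2}{1+\varepsilon}\cdot\frac4s\le\Bigl(1-\frac\varepsilon4\Bigr)\frac4s .
\]
By Lemma \ref{lem:plant} with $\varepsilon/4$, and Eq.~\eqref{eq:conc}, it is overwhelming that $\Delta_j(x^{(i)})\le C\delta$ for all $j\in J_i$. The vector $x^{(i)}$ is independent of the classes in $J_i$. We may therefore condition on it and apply Lemma \ref{lem:approach} to $J_i$ with $\omega_j=\lambda_j/w_i$. Multiply the resulting inequalities by $w_i$ and sum over $i$.
\end{proof}

\subsection{A successful template is correlated with the average}

\begin{lemma}\label{lem:flat}
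There is $\tau=O(\log n/\sqrt n)$ for which the following event is overwhelming. We can write $\bar x=x'+x''$, where $x'$ has zero row sums, $\max_e|x'_e|\le\tau$, and $|x''|\le C\sqrt\Lambda$.
\end{lemma}

\begin{proof}
Let $f$ be the distance to the convex set of admissible $x'$. Take $\tau$ to be a large multiple of $\log n/\sqrt n$. By Hoeffding's inequality, with probability at least $1-n^{-2}$ all entries of $\bar x$ are at most $\tau/2$ in absolute value and all its row sums $t_v$ are $O(\log n)$. In that case put $\alpha_v=(t_v-\sum_ut_u/(2n-2))/(n-2)=O(\log n/n)$. Subtracting $\alpha_u+\alpha_v$ from each $\bar x_{uv}$ makes the row sums zero, so $f(\bar x)=O(\log n)$. In every case $f(\bar x)\le|\bar x|=O(n)$. Hence $\E f(\bar x)=O(\log n)$, and Eq.~\eqref{eq:conc} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:margin}
Suppose $\cS$ satisfies the conclusion of Lemma \ref{lem:flat}. Let $W$ satisfy
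\begin{equation}\label{eq:hold}
\PP_\cS\bigl(\ip W{Y^j}\ge\ip W{\pi Y^j}\text{ for all }\pi\bigr)\ge e^{-2\Lambda}\qquad\text{for all }j\in J .
\end{equation}
Then there is a set $U$ with $|U|\le C_1\Lambda$ such that $W^\circ=W-|H_U|^{-1}\sum_{\pi\in H_U}\pi W$ satisfies
\[
\ip{W^\circ}{\bar x}\ge c\,\frac{\sqrt n}{\log n}\,|W^\circ| .
\]
Here $C_1$ and $c$ depend only on $a$ and $\varepsilon$.
\end{lemma}

\begin{proof}
For $u\ne v$ and $w\notin\{u,v\}$, let $z^{uv}_w=W_{uw}-W_{vw}$. Let $D_{uv}$ be the Euclidean norm of $z^{uv}$. The margin of the identity over the transposition $(uv)$ is
\[
G_{uv}(y)=\ip W{y-(uv)y}=\sum_{w\ne u,v}z^{uv}_w(y_{uw}-y_{vw}).
\]
If $y_u$ denotes row $u$ of $y$, then $|G_{uv}(y)|\le D_{uv}(|y_u|+|y_v|)$.

\emph{Step 1: outside a small set, all transpositions have a margin.}
Let $\mathcal P$ be a family of $\ell$ disjoint pairs with $D_{uv}>0$, and put
\[
f(y)=\sum_{\{u,v\}\in\mathcal P}\frac{|G_{uv}(y)|-G_{uv}(y)}{D_{uv}} .
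\]
This function is convex. It is $4\sqrt\ell$-Lipschitz, because the pairs are disjoint and $\sum_u|y_u|^2=2|y|^2$. It vanishes at $Y^j$ on the event in Eq.~\eqref{eq:hold}. So Eq.~\eqref{eq:zero} gives $\E_\cS f(Y^j)\le C\sqrt{\ell\Lambda}$.

Under $\PP_\cS$, the variable $G=G_{uv}(Y^j)$ has variance at least $cD_{uv}^2$ and fourth central moment at most $CD_{uv}^4$. By H\"older's inequality, $\E_\cS|G|\ge\frac12\E_\cS|G-\E_\cS G|\ge4c_1D_{uv}$ for a constant $c_1>0$. Also $\E_\cS G=G_{uv}(X^j)$. Averaging over $j$ with weights $\lambda_j$, we get
\[
\sum_{\{u,v\}\in\mathcal P}\frac{G_{uv}(\bar x)}{D_{uv}}\ge4c_1\ell-C\sqrt{\ell\Lambda}.
\]
Now let $\mathcal P$ be a maximal disjoint family of pairs with $G_{uv}(\bar x)<3c_1D_{uv}$. Such pairs have $D_{uv}>0$, so the last display gives $\ell=O(\Lambda)$. Let $U$ consist of the vertices of $\mathcal P$ and the $O(\Lambda)$ vertices $v$ with $|x''_v|>c_1/2$. For all distinct $u,v\in V'$ we then have
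\begin{equation}\label{eq:margin}
G_{uv}(\bar x)\ge3c_1D_{uv},\qquad G_{uv}(x')\ge2c_1D_{uv}.
\end{equation}

\emph{Step 2: the numbers $D_{uv}$ are spread out.}
Fix distinct $u,v\in V'$ and write $z=z^{uv}$. Let $\bar z$ be the mean of $z$ over $V'\setminus\{u,v\}$, so that $|\bar z|\le D_{uv}/\sqrt{N-2}$. Since $x'$ has zero row sums, $\sum_{w\ne u,v}(x'_{uw}-x'_{vw})=0$. By Eq.~\eqref{eq:margin},
\[
2c_1D_{uv}\le G_{uv}(x')\le2\tau\sum_{w\ne u,v}|z_w-\bar z| .
\]
The terms with $w\in U$ contribute at most $4\tau\sqrt{|U|}\,D_{uv}=o(1)D_{uv}$, and we absorb them on the left. Let $Q(u,v,w,w')=W_{uw}-W_{vw}-W_{uw'}+W_{vw'}$ if the four vertices are distinct, and $Q=0$ otherwise. For distinct vertices $Q=z_w-z_{w'}$, so
\[
D_{uv}\le\frac{C\tau}n\sum_{w,w'\in V'}|Q(u,v,w,w')| .
\]
By the symmetry of $W$ we also have $Q=z^{ww'}_u-z^{ww'}_v$ for distinct vertices. Hence $\sum_{u,v}Q(u,v,w,w')^2\le4nD_{ww'}^2$. Minkowski's inequality in the variables $(u,v)$ now gives
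\begin{equation}\label{eq:spread}
\Bigl(\sum D_{uv}^2\Bigr)^{1/2}\le\frac{C\tau}{\sqrt n}\sum D_{uv}\le\frac Cs\sum D_{uv}.
\end{equation}
Here and below, unmarked sums run over pairs $\{u,v\}\subseteq V'$.

\emph{Step 3: summing the margins.}
Consider the symmetric operator $\mathcal Ky=\sum(y-(uv)y)$. Its kernel is the space of $H_U$-invariant vectors, and $W^\circ$ is the projection of $W$ onto the orthogonal complement of that space. Writing $y_{w+}=\sum_{v\in V'\setminus\{w\}}y_{wv}$, direct calculation gives
\begin{equation}\label{eq:K}
(\mathcal Ky)_{uv}=\begin{cases}
2(N-1)y_{uv}-y_{u+}-y_{v+},&u,v\in V',\\
Ny_{uv}-y_{u+},&u\in U,\ v\in V',\\
0,&u,v\in U.\end{cases}
\end{equation}
On pairs inside $V'$, the eigenvalue is $0$ for constants, $N$ for vectors $\alpha_u+\alpha_v$ with $\sum_v\alpha_v=0$, and $2(N-1)$ for vectors with zero row sums. These three types span the vectors supported on such pairs. On the remaining pairs the eigenvalues are $0$ and $N$. Since $G_{uv}(W)=D_{uv}^2$, it follows that $\sum D_{uv}^2=\ip W{\mathcal KW}\ge N|W^\circ|^2$. By Eqs.~\eqref{eq:margin} and \eqref{eq:spread},
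\begin{equation}\label{eq:Klow}
\ip{W^\circ}{\mathcal K\bar x}=\sum G_{uv}(\bar x)\ge3c_1\sum D_{uv}\ge cs\sqrt n\,|W^\circ| .
\end{equation}

It remains to replace $\mathcal K$ by the scalar $2(N-1)$. The zero row sums of $x'$ give $|x'_{w+}|\le\tau|U|$. By Eq.~\eqref{eq:K}, the entries of $\mathcal Kx'-2(N-1)x'$ are at most $2\tau|U|$ in absolute value inside $V'$, and at most $3n\tau$ on the other pairs, of which there are at most $n|U|$. Also $|\mathcal Kx''-2(N-1)x''|\le2n|x''|$. Therefore
\[
|\mathcal K\bar x-2(N-1)\bar x|\le Cn\tau\sqrt{n\Lambda}+Cn\sqrt\Lambda=O\bigl(n^{3/2}(\log n)^{-3/2}\bigr)=o(s\sqrt n).
\]
Insert this in Eq.~\eqref{eq:Klow} and divide by $2(N-1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\mathcal B$ be the set of permutations that move at most $n/(\log n)^6=\Lambda/\log n$ vertices. Then $|\mathcal B|\le n^{\Lambda/\log n}=e^\Lambda$. Consider all choices of
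\begin{itemize}
\item a set $J\subseteq[k]$ with $1+\varepsilon\le L(J)\le3$,
\item a permutation $\gamma_j\in\mathcal B$ for each $j\in J$, and
\item a set $U$ with $|U|\le C_1\Lambda$.
\end{itemize}
There are at most $(k+1)^se^{s\Lambda}2^n\le e^{3s\Lambda}$ choices. For each one, relabel all graphs of class $j\in J$ by $\gamma_j$. This changes neither the law of the model nor the $\sigma$-field generated by $\cS$. By a union bound, with probability $1-O(e^{-s\Lambda})$ the conclusions of Lemmas \ref{lem:phantom} and \ref{lem:flat} hold for the relabeled classes, for every choice. Fix such an $\cS$.

Suppose some $W$ serves a set of classes of load at least $1+\varepsilon$. Single classes have load $o(1)$, so this set contains a set $J$ with $1+\varepsilon\le L(J)\le3$. For each $j\in J$, the pigeonhole principle gives a $\gamma_j\in\mathcal B$ that maximizes $\pi\mapsto\ip W{\pi Y^j}$ with $\PP_\cS$-probability at least $e^{-2\Lambda}$. After relabeling by these permutations, Eq.~\eqref{eq:hold} holds. Take $U$ and $W^\circ$ from Lemma \ref{lem:margin}.

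The vector $W-W^\circ$ is $H_U$-invariant, so
\[
h(W^\circ,y)-\ip{W^\circ}y=h(W,y)-\ip Wy .
\]
This function of $y$ is convex and $2|W^\circ|$-Lipschitz. It vanishes at $Y^j$ on the event in Eq.~\eqref{eq:hold}. By Eq.~\eqref{eq:zero},
\[
\hat h_j(W^\circ)\le\ip{W^\circ}{X^j}+C\sqrt\Lambda\,|W^\circ|\qquad(j\in J).
\]
Average over $j$ with weights $\lambda_j$, and apply Lemma \ref{lem:phantom} to $W^\circ$. This gives $\eta\ip{W^\circ}{\bar x}\le C\delta|W^\circ|$. Together with Lemma \ref{lem:margin},
\[
c\,\frac{\sqrt n}{\log n}\,|W^\circ|\le\ip{W^\circ}{\bar x}\le C\frac{\sqrt n}{(\log n)^2}\,|W^\circ| .
\]
Hence $W^\circ=0$, which means that $W$ is $H_U$-invariant.

For any graph, the set of maximizers is then a union of cosets $H_U\pi$. Each coset contains two permutations that differ at $N$ vertices, and one of these moves at least $N/2$ vertices. So $W$ nearly recovers no graph at all. This contradicts the assumption that it serves the classes in $J$. \qed

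\begin{rem}
The theorem also holds if ties are broken uniformly at random and only the selected maximizer must lie in $\mathcal B$. Only the last paragraph changes: an $H_U$-invariant template then succeeds with probability at most $|\mathcal B|/N!<e^{-\Lambda}$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:T}}\label{app:T}

\emph{Part i.} Assign the classes one at a time to the group whose load is currently smallest. Every group ends with load at most $L/T+O(1/s)\le1-\varepsilon/3$. Let $J_t$ be the group that contains $r$. By Theorem \ref{thm:direct}, $\pi_t$ is the true labeling with probability $1-o(1)$. The score of class $r$ is then $\ip{X^r}{A^{(r)}}$, which is at least $\sigma_r\theta_rd/2\ge cn^2$ with probability $1-o(1)$. For $j\ne r$, the vector $X^j$ is centered and independent of $A^{(r)}$. By Hoeffding's inequality,
\[
\PP\Bigl(\max_{j\ne r}\max_\pi\ip{X^j}{\pi A^{(r)}}\ge n^{7/4}\Bigr)\le k\,n!\exp(-cn^{3/2})=o(1).
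\]
So the procedure outputs $r$ and $\pi_t$.

\emph{Part ii.} Apply Theorem \ref{thm:main} with $\varepsilon/2$. The classes served by at least one template have load at most $(1+\varepsilon/2)T\le(1-\varepsilon/2)L$. The other classes have load at least $\varepsilon L/2$, so there are at least $(\varepsilon/2)k\min_j\theta_j$ of them. For each of these, the conditional probability that some template nearly recovers $A^{(j)}$ is at most $Te^{-\Lambda}\le L/k=O(1/s)$.

\emph{Part iii.} Put $\kappa=\theta s/4$. On the event of Theorem \ref{thm:main}, each template serves at most $(1+\varepsilon)\kappa$ classes. The success probability is therefore at most
\[
(1+\varepsilon)T\kappa/k+Te^{-\Lambda}+O(e^{-s\Lambda})=(1+\varepsilon+o(1))T\kappa/k,
\]
where we used $e^{-\Lambda}\le1/k$ and $\kappa\to\infty$. Conversely, groups of at most $(1-\varepsilon)\kappa$ classes can cover $\min\{k,T\lfloor(1-\varepsilon)\kappa\rfloor\}$ classes. By the argument of part i, grouped matching succeeds on each covered class with probability $1-o(1)$. Since $\varepsilon$ is arbitrary, the claim follows. \qed

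\end{document}
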